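# Nearly Tight Bounds for Approximate Convexification of Smooth Monotone Functions by Exponential Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth function with positive partial derivatives on a box becomes convex after a separable change of variables. We ask how short a description the result can have when this change of variables and a convex increasing transformation of the values are chosen freely. The descriptions considered are sums of exponentials with positive coefficients, without auxiliary variables. Let the dimension $n\ge2$ be fixed and the partial derivatives lie between positive constants. For functions with bounded derivatives up to order $r\ge2$, accuracy $\varepsilon$ is attained with $O(\varepsilon^{-n/r})$ terms. In the worst case, no choice of the transformations improves this by more than a factor $O(\ln(1/\varepsilon))$. For the Gevrey class of order $s\ge1$ on $R^n$, the worst-case number of terms has exact order $\ln^{sn}(1/\varepsilon)$. Both upper bounds use only the logarithmic change of variables.

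**Key words:** Convexification, Exponential sums, Geometric programming, Lower bounds, Monotone programming

## 1. Introduction

Let $X$ be a box in $R^n$, and let $f,g_1,\dots,g_m$ be smooth functions that are strictly monotone in each variable. The problem behind this paper is

$$\begin{aligned}&\min f(x)\\ &\text{s.t. } g_j(x)\le b_j,\quad j=1,\dots,m,\\ &\phantom{\text{s.t. }} x\in X.\end{aligned}\tag{1.1}$$

Convexification methods replace each function $h$ in (1.1) by

$$T\big(h(t_1(y_1),\dots,t_n(y_n))\big),\tag{1.2}$$

where $t_i$ and $T$ are monotone functions of one variable. Li, Sun, Biswal and Gao [8] used powers, and Sun, McKinnon and Li [11] used a class of scaled transformations. Wu, Bai and Zhang [13] included both in a much larger family, in which $T$ may be any convex strictly increasing function. Nonsmooth functions were treated in [10]. The transformed problem is then passed to an algorithm such as outer approximation.

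The stated benefit of the larger family is that a more suitable transformation can be selected. We study how much can be gained in this way, measured by the size of an explicit convex model of (1.2). Our models are sums of exponentials with positive coefficients, that is, the posynomials of geometric programming in their convex form [2].

Existing results give a model of accuracy $\varepsilon$ with $O(\varepsilon^{-n/2})$ terms. One convexifies by [13], takes tangent planes on a grid, and replaces their maximum by the logarithm of an exponential sum, as Calafiore, Gaubert and Possieri do [4]. In general this route gains nothing from further smoothness (Remark 2.2).

Let $n\ge2$ be fixed, and consider functions on $R^n$ whose first partial derivatives lie between two fixed positive constants. We prove the following bounds, up to constant factors, on the worst-case number of terms.

| Smoothness class | Upper bound, with $t_i=-\frac1p\ln y_i$ and $T(u)=e^{pu}$ | Lower bound, for all monotone $t_i$ and all convex increasing $T$ |
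|---|---|---|
| $C^r$, $r\ge2$ | $\varepsilon^{-n/r}$ | $\varepsilon^{-n/r}/\ln(1/\varepsilon)$ |
| Gevrey of order $s\ge1$ | $\ln^{sn}(1/\varepsilon)$ | $\ln^{sn}(1/\varepsilon)$ |

In the lower bounds the transformations may depend on the function and on $\varepsilon$, and they need not be differentiable. The coefficients and exponents may be arbitrarily large.

Thus, under the $C^2$ hypothesis of [13], the exponent $n/2$ cannot be improved by any transformation of the kind considered there. For smoother functions it can be improved, and one transformation already listed in [13] gives the best exponent.

Several of the tools come from other areas. Exponential sums obtained from Laplace integrals are standard for particular functions such as $1/x$ (see, e.g., [3]). Kruijer, Rousseau and van der Vaart [7] showed that positive mixtures, discretized by moment matching, approximate smooth densities to high order. Lower bounds by counting sign patterns go back to Vitushkin and to Warren [12], and we treat piecewise polynomials as in [1]. We know of no earlier bound on the number of terms that allows a free choice of the transformations in (1.2). The difficulty is that these have infinitely many parameters and no a priori bounds.

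Section 2 contains the definitions and the upper bounds, and Section 3 the lower bounds. Section 4 applies the construction to problem (1.1). Section 5 gives a quadratic function for which exponential sums are exponentially shorter than polyhedral models, however the latter choose their transformations. Section 6 concludes.

## 2. Convexification of Monotone Functions by Exponential Sums

From now on $n\ge2$ and, after scaling, $X=[0,1]^n$. Logarithms, moduli and quotients of vectors are taken componentwise, and $\|\cdot\|$ is the supremum norm on $R^n$.

**DEFINITION 2.1.** An *exponential sum with $N$ terms* is a function

$$P(y)=\sum_{l=1}^Nc_l\exp(a_l^{\rm T}y),\qquad c_l>0,\quad a_l\in R^n.$$

Both $P$ and $\ln P$ are convex.

**DEFINITION 2.2.** Let $h$ be continuous on $X$ and let $\varepsilon>0$. An *$\varepsilon$-model* of $h$ is a triple $(t,T,P)$ such that

(i) $t(y)=(t_1(y_1),\dots,t_n(y_n))$, where $t_i$ is a continuous strictly monotone map of a compact interval $Y_i$ onto $[0,1]$;

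(ii) $T$ is convex and strictly increasing on $[\min_Xh-\varepsilon,\ \max_Xh+\varepsilon]$;

(iii) $P$ is an exponential sum, and

$$T\big(h(t(y))-\varepsilon\big)\le P(y)\le T\big(h(t(y))+\varepsilon\big),\qquad\forall y\in Y_1\times\dots\times Y_n.\tag{2.1}$$

The least number of terms in an $\varepsilon$-model of $h$ is denoted by $N(h,\varepsilon)$.

The error in (2.1) is measured in the units of $h$, so it cannot be reduced by rescaling $T$.

**DEFINITION 2.3.** Fix $M\ge2$ and consider functions $h:R^n\to R$ with

$$1/M\le\partial_ih(x)\le M,\qquad\forall x\in R^n,\quad i=1,\dots,n.$$

For an integer $r\ge2$, the class $\mathcal C_r$ consists of those $h\in C^r$ with $\|\partial^\alpha h\|\le M$ for $2\le|\alpha|\le r$. For real $s\ge1$, the class $\mathcal G_s$ consists of those $h\in C^\infty$ with $\|\partial^\alpha h\|\le M^{|\alpha|}(|\alpha|!)^s$ for all $|\alpha|\ge2$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $n$, $M$, and $r$ or $s$.

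The upper bounds use the transformation

$$t_p(y)=-\frac1p\ln y,\qquad T_p(u)=e^{pu},\qquad y\in Y_p=[e^{-p},1]^n.\tag{2.2}$$

It is of the type introduced in [11], and $t_p$ appears in [13, Remark 2.4]. For this transformation, (2.1) says that $|p^{-1}\ln P(y)-h(t_p(y))|\le\varepsilon$.

**LEMMA 2.1.** *There is $\delta\in(0,1]$, depending only on $n$ and $M$, with the following property. Suppose that $p\ge1$ and*

(i) *$g$ is entire on $\mathbb C^n$ and real on $R^n$, with $1/(2M)\le\partial_ig\le2M$ on $R^n$ for all $i$;*

(ii) *$|\partial_i\partial_jg|\le\delta p$ for all $i,j$ on the strip $S_p=\{z:|\operatorname{Im}z_k|\le\pi/p,\ k=1,\dots,n\}$.*

*Put $F(y)=\exp(p\,g(t_p(y)))$. Then, for every integer $q\ge1$, there is an exponential sum $P$ with at most $2(3pq)^n$ terms such that $|P-F|\le C2^{-q}F$ on $Y_p$.*

*Proof.* *Step 1: an integral representation.* With the principal logarithm, $F(w)$ is holomorphic for $w_i\in\mathbb C\setminus(-\infty,0]$. Since $\nabla g$ is real on $R^n$, Taylor's formula and (ii) give

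$$p\operatorname{Re}g(z)\le p\,g(\operatorname{Re}z)+n^2\pi^2/2,\qquad\forall z\in S_p.\tag{2.3}$$

Together with (i), this yields

$$|F(w)|\le CF(|w|)\le Ce^{pg(0)}\prod_{i}\max\{|w_i|^{-2M},|w_i|^{-1/(2M)}\}.\tag{2.4}$$

Let $H$ be the contour, oriented upwards, formed by the arc $|w|=1$, $|\arg w|\le3\pi/4$, and the two rays $|w|\ge1$, $\arg w=\pm3\pi/4$. Fix $y\in(0,\infty)^n$ and numbers $0<\rho_i<y_i$, and let $H_\rho=\rho_1H\times\dots\times\rho_nH$. The decay in (2.4) allows each contour to be closed on the right. Hence Cauchy's formula gives

$$F(y)=\frac1{(2\pi{\rm i})^n}\int_{H_\rho}\frac{F(w)\,dw}{\prod_i(y_i-w_i)}.$$

Substitute $1/(y_i-w_i)=\int_0^\infty e^{-\xi_i(y_i-w_i)}d\xi_i$. By (2.4), the function $|F(w)|/\prod_i(y_i-\operatorname{Re}w_i)$ is integrable on $H_\rho$, so Fubini's theorem applies. We obtain

$$F(y)=\int_{(0,\infty)^n}e^{-\xi^{\rm T}y}\nu(\xi)\,d\xi,\qquad \nu(\xi)=\frac1{(2\pi{\rm i})^n}\int_{H_\rho}e^{\xi^{\rm T}w}F(w)\,dw.\tag{2.5}$$

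The function $\nu$ is independent of $\rho$ by Cauchy's theorem, and it is real by conjugate symmetry.

*Step 2: positivity of $\nu$.* Fix $\xi$, take $\rho_i=1/\xi_i$, and put $v=p^{-1}\ln\xi$. Rescaling the contours gives

$$\nu(\xi)=\frac{e^{pg(v)}}{\xi_1\cdots\xi_n}\,A,\qquad A=\frac1{(2\pi{\rm i})^n}\int_{H^n}e^{w_1+\dots+w_n}e^{\Lambda(w)}dw,$$

where $\Lambda(w)=p\,[g(v-p^{-1}\ln w)-g(v)]$. Let $\Lambda_0(w)=-\sum_i\partial_ig(v)\ln w_i$. By (ii),

$$|\Lambda-\Lambda_0|\le\frac\delta2\Big(\sum_i|\ln w_i|\Big)^2.$$

On $H^n$ we have $|w_i|\ge1$. Therefore $\operatorname{Re}\Lambda_0\le0$, and $\operatorname{Re}\Lambda\le n^2\pi^2/2$ by (2.3) and the monotonicity of $g$. It follows that $|e^\Lambda-e^{\Lambda_0}|\le C\delta(\sum_i|\ln w_i|)^2$.

The factor $e^{w_1+\dots+w_n}$ decays exponentially on $H^n$. Hankel's formula $(2\pi{\rm i})^{-1}\int_He^ww^{-a}dw=1/\Gamma(a)$ thus gives

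$$\Big|A-\prod_i\frac1{\Gamma(\partial_ig(v))}\Big|\le C\delta.$$

By (i), the product is bounded below by a positive constant. We fix $\delta$ so small that $A>0$. Then $\nu>0$ everywhere.

*Step 3: discretization.* We use Richter's theorem [9, Theorem 1.24]: if $D$ real functions are integrable with respect to a positive measure, then some positive combination of at most $D$ point masses gives each of them the same integral.

Consider the points $\zeta$ whose coordinates belong to $\{\frac45(\frac35)^j:j=0,\dots,\lfloor2p\rfloor\}$. There are at most $(3p)^n$ of them. Since $(3/5)^2<e^{-1}$, the boxes $B_\zeta=\{y:|y_i-\zeta_i|\le\zeta_i/4\}$ cover $Y_p$. Apply Richter's theorem to $\nu(\xi)d\xi$ and the functions

$$e^{-\xi^{\rm T}\zeta/2},\qquad\xi^\alpha e^{-\xi^{\rm T}\zeta}\quad(0\le\alpha_i<q),$$

for all $\zeta$ at once. These functions are integrable by (2.5). The Laplace transform of the resulting measure is an exponential sum $P$ with at most $(3p)^n(q^n+1)$ terms. It satisfies

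$$P(\zeta/2)=F(\zeta/2),\qquad\partial^\alpha P(\zeta)=\partial^\alpha F(\zeta)\quad(0\le\alpha_i<q).$$

Both measures are positive, so $|P-F|\le2F(\zeta/2)$ on the complex polydisc $|y_i-\zeta_i|\le\zeta_i/2$. For $y\in B_\zeta$, Cauchy's estimates now give

$$|P(y)-F(y)|\le2F(\zeta/2)\sum_{\max_i\alpha_i\ge q}2^{-|\alpha|}\le2n\,2^{n-q}F(\zeta/2).$$

Finally, $F(\zeta/2)\le(5/2)^{2nM}F(y)$ by (i). □

**THEOREM 2.1.** *For each of the classes $\mathcal C_r$ and $\mathcal G_s$ and every sufficiently small $\varepsilon$, there is a value of $p$ such that every $h$ in the class has an $\varepsilon$-model $(t_p,T_p,P)$. The number of terms of $P$ is at most*

(i) *$C\varepsilon^{-n/r}$ for the class $\mathcal C_r$;*

(ii) *$C\ln^{sn}(1/\varepsilon)$ for the class $\mathcal G_s$.*

*Proof.* We approximate $h$ by an entire function, using means of de la Vallée Poussin type. Let $\chi$ be a smooth, real, even function that is supported in $[-1,1]^n$ and equals $1$ on $[-\frac12,\frac12]^n$. Let $\psi$ be its inverse Fourier transform, so that $\int\psi=1$. For a continuous function $\phi$ of polynomial growth, define

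$$V_d\phi(z)=d^n\int_{R^n}\phi(u)\,\psi(d(z-u))\,du.$$

The Paley–Wiener estimates $|\psi(z)|\le C_k(1+\sum_i|z_i|)^{-k}\exp(\sum_i|\operatorname{Im}z_i|)$ hold for every $k$. They show that $V_d\phi$ is entire and that, for bounded $\phi$,

$$\|V_d\phi\|\le C\|\phi\|,\qquad\sup_{S_p}|V_d\phi|\le Ce^{n\pi d/p}\|\phi\|.\tag{2.6}$$

The operators $V_d$ commute with differentiation, and $V_dV_{d'}=V_{d'}$ for $d'\le d/2$. Hence $I-V_d=(I-V_d)(I-V_{d/2})^k$ for every $k$. Iterating the elementary bound $\|(I-V_{d/2})\phi\|\le(C/d)\max_i\|\partial_i\phi\|$, we get

$$\|\phi-V_d\phi\|\le C_0(C_0/d)^k\max_{|\alpha|=k}\|\partial^\alpha\phi\|,\qquad k\ge1,\tag{2.7}$$

whenever the derivatives of $\phi$ of orders $1,\dots,k$ are bounded. Here $C_0$ does not depend on $k$.

We take $g=V_dh$. By (2.7), $\|\partial_i(h-g)\|\le C/d$, so condition (i) of Lemma 2.1 holds for large $d$. Suppose that $d$ and $p$ are such that $\|h-g\|\le\varepsilon/2$ and condition (ii) of the lemma also holds. Then the lemma, with $q=\lceil C\ln(1/\varepsilon)\rceil$, gives $|p^{-1}\ln P-g\circ t_p|\le\varepsilon/2$ on $Y_p$. We obtain an $\varepsilon$-model with at most

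$$C\big(p\ln(1/\varepsilon)\big)^n\tag{2.8}$$

terms. It remains to choose $d$ and $p$.

(i) By (2.7), we can take $d=C_1\varepsilon^{-1/r}$ with a large constant $C_1$. Put $p=2n\pi d/\ln d$. By (2.6), the second derivatives of $g$ are bounded on $S_p$ by $C\sqrt d$. This is at most $\delta p$ for small $\varepsilon$. Now (2.8) is at most $C\varepsilon^{-n/r}$.

(ii) Let $|\beta|\le2$. Since $(k+2)!\le2(3k)^k$, (2.7) gives $\|\partial^\beta(h-V_dh)\|\le C(C_1k^s/d)^k$ with a constant $C_1$. Taking $k=\max\{1,\lfloor(d/(eC_1))^{1/s}\rfloor\}$, we find a constant $c_0>0$ such that

$$\|\partial^\beta(h-V_dh)\|\le C\exp(-2c_0d^{1/s}),\qquad\forall d\ge1.\tag{2.9}$$

Let $d=2^J$ be the least power of two for which the right side is at most $\varepsilon/2$. Then $d\le C\ln^s(1/\varepsilon)$. Put $p=C_2d^{1-1/s}$, where $C_2\ge\max\{1,4n\pi/c_0\}$, and write

$$g=V_1h+\sum_{j=1}^J\Delta_j,\qquad\Delta_j=V_{2^j}h-V_{2^{j-1}}h.$$

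We have $\Delta_j=V_{2^{j+1}}\Delta_j$, and $2^j/p\le2^{j/s}/C_2$ for $j\le J$. For $|\beta|=2$, (2.6) and (2.9) therefore give

$$\sup_{S_p}|\partial^\beta\Delta_j|\le C\exp\big(2n\pi2^j/p-c_02^{j/s}\big)\le C\exp\big(-c_02^{j/s}/2\big).$$

Also $\sup_{S_p}|\partial^\beta V_1h|\le C$. So the second derivatives of $g$ are bounded on $S_p$ by a constant independent of $d$ and $C_2$. This constant is at most $\delta p$ once $C_2$ is large enough. Since $p\le C\ln^{s-1}(1/\varepsilon)$, (2.8) proves the assertion. □

**REMARK 2.1.** Let $h$ be $C^r$ near $X$, with positive partial derivatives on $X$. Then $h$ agrees on $X$ with a member of $\mathcal C_r$ for some $M$. To see this, choose a smooth $\omega$ with $\omega(u)=u$ on $[0,1]$, $0\le\omega'\le1$, and $\omega'=0$ outside a small neighbourhood of $[0,1]$. The extension is

$$h(\omega(x_1),\dots,\omega(x_n))+\sum_i(x_i-\omega(x_i)).$$

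The same construction works for Gevrey functions of order $s>1$, with a Gevrey function $\omega$. For $s=1$, the requirement that the bounds hold on all of $R^n$ is a real restriction.

**REMARK 2.2.** Polyhedral models do not benefit from smoothness in this way. Suppose that every $t_i$ is convex, as are the transformations that [13] uses to convexify increasing functions. Let $h$ be increasing and strongly convex on $X$, and let (2.1) hold with $P$ replaced by a maximum of $N$ affine functions.

If one affine function is active at both $y=t^{-1}(x)$ and $y'=t^{-1}(x')$, then (2.1) and the convexity of $T$ and $t_i$ give

$$\frac{h(x)+h(x')}2-2\varepsilon\le h\Big(t\Big(\frac{y+y'}2\Big)\Big)\le h\Big(\frac{x+x'}2\Big).$$

Thus $x$ and $x'$ are at distance $O(\sqrt\varepsilon)$, and $N$ has order at least $\varepsilon^{-n/2}$, however smooth $h$ is.

## 3. Lower Bounds for Arbitrary Separable Transformations

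The transformations can absorb a great deal. If $h(x)=\sum_ih_i(x_i)$ with continuous strictly increasing $h_i$, then $y_i=h_i(x_i)$ and $T=\exp$ give $N(h,\varepsilon)=1$. So it is not enough to count the parameters of $P$. We use small perturbations of $\ell(x)=x_1+\dots+x_n$ on a grid, where only a few values of $t_i^{-1}$ and of $T$ matter.

Let $L,K\ge2$ be integers, and put

$$G=\Big\{\frac58+\frac j{8L}:j=0,\dots,L-1\Big\}^n,\qquad\varphi(u)=\Big(\frac{\sin8L\pi u}{8L\sin\pi u}\Big)^2.$$

The Fejér kernel $\varphi$ is a nonnegative trigonometric polynomial of period $1$ and degree less than $8L$. It satisfies $\varphi(0)=1$ and $\sum_{j=0}^{8L-1}\varphi(u-j/(8L))=1$. For each map $\kappa:G\to\{0,\dots,K-1\}$, define

$$h_\kappa(x)=\ell(x)+3\varepsilon\sum_{z\in G}\kappa(z)\prod_{i}\varphi(x_i-z_i).$$

Then $h_\kappa=\ell+3\varepsilon\kappa$ on $G$, and $0\le h_\kappa-\ell\le3\varepsilon K$ on $R^n$. Bernstein's inequality gives

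$$\|\partial^\alpha(h_\kappa-\ell)\|\le3\varepsilon K(16\pi L)^{|\alpha|}.\tag{3.1}$$

We need Warren's theorem [12] in the form given in [6]: if $S\ge W$, then $S$ real polynomials of degree at most $D\ge1$ in $W$ variables take at most $(8eDS/W)^W$ sign vectors in $\{-1,0,1\}^S$. For $S<W$ there are at most $3^S$ sign vectors. In all cases their number is at most

$$(22DS)^W.\tag{3.2}$$

**LEMMA 3.1.** *Suppose that $0<\varepsilon\le1/(48K)$ and that $N(h_\kappa,\varepsilon)\le N$ for every $\kappa$. Then*

$$L^n\ln K\le C\,(N+LK)\,\ln\big(NLK\ln(1/\varepsilon)\big),\tag{3.3}$$

*where $C$ depends only on $n$.*

*Proof.* Fix $\kappa$, write $h=h_\kappa$, and take an $\varepsilon$-model $(t,T,P)$ with at most $N$ terms. Note that $0\le h-\ell\le1/16$. By splitting terms, we may assume that $P$ has exactly $N$ terms. Reflections and translations of the $y_i$ preserve exponential sums. So we may also assume that every $t_i$ is increasing and that $t(0)=x^0=(\frac12,\dots,\frac12)$.

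*Step 1: recovering $\kappa$ from sums of nonnegative terms.* Let $e_i$ be the $i$th unit vector. Since $h(x^0-\frac12e_i)+\varepsilon<h(x^0)-\varepsilon$, (2.1) shows that $P(-\tau e_i)<P(0)$ for some $\tau>0$. By convexity, all components of $w=\nabla P(0)$ are positive.

For $x\in G$, the vector $y=t^{-1}(x)$ has positive components. Hence every summand in

$$P(y)-P(0)=w^{\rm T}y+\sum_lc_lE(a_l^{\rm T}y),\qquad E(u)=e^u-1-u,\tag{3.4}$$

is nonnegative.

Call $(x,k)$ a *test* if $x\in G$ and $k\in\{0,\dots,K-2\}$. Its *level* is $v=\ell(x)+(3k+1)\varepsilon$. There are at most $L^nK$ tests, but at most $nLK$ distinct levels. Neither the tests nor the levels depend on $\kappa$.

Every level satisfies $h(x^0)+\varepsilon<v$ and $v+\varepsilon\le n\le\max_Xh$. Thus

$$\rho_v=\frac1{T(v)-P(0)}$$

is defined and positive. Put $v_0=h(x^0)-\varepsilon$ and $\gamma=\varepsilon/n$. We have $T(v_0)\le P(0)$ and $0<v-v_0\le n$, so the convexity of $T$ gives

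$$T(v+\varepsilon)-T(v)\ge\gamma\,\big(T(v)-T(v_0)\big)\ge\gamma/\rho_v.$$

By (2.1), $P(y)\le T(v)$ if $\kappa(x)\le k$, and $P(y)\ge T(v+\varepsilon)$ if $\kappa(x)>k$. The number $R=\rho_v(P(y)-P(0))$ therefore satisfies

$$R\le1\ \text{ if }\kappa(x)\le k,\qquad R\ge1+\gamma\ \text{ if }\kappa(x)>k.\tag{3.5}$$

*Step 2: replacing the exponentials by polynomials.* Let $q\ge2$ be the least integer for which $\theta=2(1+q)e^{-q}$ satisfies $(N+2)\theta<\gamma/2$. Then $q\le C\ln(N/\varepsilon)$. For a test and an index $l$, put

$$u=a_l^{\rm T}y,\qquad z=u+\ln c_l+\ln\rho_v,\qquad Z_l=\rho_vc_lE(u),$$

and define

$$\tilde Z_l=\begin{cases}\rho_vc_l(-1-u),&u<-q,\\ \rho_vc_l\sum_{j=2}^{5q}u^j/j!,&|u|\le q,\\ 0,&u>q,\ z<-q,\\ \sum_{j=0}^{5q}z^j/j!,&u>q,\ |z|\le q,\\ 3,&u>q,\ z>q.\end{cases}\tag{3.6}$$

We claim that $Z_l>1$ in the fifth case, and that in the other four cases

$$|\tilde Z_l-Z_l|\le\theta(1+Z_l).\tag{3.7}$$

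We use the estimate $\sum_{j>5q}q^j/j!\le5^{-5q}e^{5q}\le e^{-3q}$.

- If $u<-q$, then $E(u)\ge1$, and the error is $\rho_vc_le^u\le e^{-q}Z_l$.
- If $|u|\le q$, then $E(u)\ge u^2e^{-q}/2$, while the omitted part of the series is at most $u^2e^{-3q}$ in modulus. The error is at most $2e^{-2q}Z_l$.
- If $u>q$, then $Z_l=e^z(1-(1+u)e^{-u})$, where $(1+u)e^{-u}\le\theta/2\le\frac12$. Hence $|e^z-Z_l|\le\theta Z_l$ and $Z_l\ge e^z/2$. In the third and fourth cases $|\tilde Z_l-e^z|\le e^{-q}\le\theta$. In the fifth case $Z_l>e^2/2$.

This proves the claim.

Put $\tilde R=\rho_vw^{\rm T}y+\sum_l\tilde Z_l$. Suppose first that $R\le1$. The summands in (3.4) are nonnegative, so $\sum_lZ_l\le1$ and the fifth case does not occur. By (3.7),

$$\tilde R\le1+(N+1)\theta<1+\gamma/2.$$

Suppose next that $R\ge1+\gamma$. If the fifth case does not occur, then $\tilde R\ge(1-\theta)R-N\theta>1+\gamma/2$. If it does occur, then $\tilde R\ge3-N\theta>1+\gamma/2$, because every $\tilde Z_l\ge-\theta$. In view of (3.5),

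$$\kappa(x)>k\iff\tilde R>1+\gamma/2.\tag{3.8}$$

*Step 3: counting.* Collect in one vector the numbers

$$a_{li},\quad c_l,\quad\ln c_l,\quad w_i,\quad\rho_v,\quad\ln\rho_v,\quad t_i^{-1}\Big(\frac58+\frac j{8L}\Big).$$

Its length is $W\le C(N+LK)$. We regard its entries as independent variables, which can only increase the number of sign vectors.

The cases in (3.6), for all tests and all $l$, are determined by the signs of $u\pm q$ and $z\pm q$. These are at most $4NL^nK$ polynomials of degree two, and they do not depend on $\kappa$. Once their signs are fixed, the quantities $\tilde R-1-\gamma/2$ are at most $L^nK$ fixed polynomials of degree at most $10q+2\le11q$.

By (3.8), the two sign vectors together determine $\kappa$. Applying (3.2) twice, we obtain

$$K^{L^n}\le(176\,NL^nK)^W(242\,qL^nK)^W.$$

Taking logarithms gives (3.3). □

**THEOREM 3.1.** *For every sufficiently small $\varepsilon$,*

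(i) *there is $h\in\mathcal C_r$ with $N(h,\varepsilon)\ge c\,\varepsilon^{-n/r}/\ln(1/\varepsilon)$;*

(ii) *there is $h\in\mathcal G_s$ with $N(h,\varepsilon)\ge c\ln^{sn}(1/\varepsilon)$.*

*Proof.* (i) Take $K=2$ and $L=\lfloor(12\varepsilon)^{-1/r}/(16\pi)\rfloor$. By (3.1), the derivatives of $h_\kappa-\ell$ of orders $1,\dots,r$ are at most $\frac12$ in modulus. So every $h_\kappa$ belongs to $\mathcal C_r$.

Let $N=\max_\kappa N(h_\kappa,\varepsilon)$. If $N\ge L^n$, we are done. Otherwise the logarithm on the right of (3.3) is at most $C\ln L$, and

$$N+2L\ge cL^n/\ln L.$$

Since $n\ge2$, the term $2L$ is negligible for small $\varepsilon$, and (i) follows.

(ii) Take

$$L=\Big\lfloor\frac1{16\pi}\Big(\frac{\ln(1/\varepsilon)}{2s}\Big)^s\Big\rfloor,\qquad K=\lfloor\sqrt L\rfloor.$$

The inequality $a^k\le k!\,e^a$ with $a=(16\pi L)^{1/s}$ gives $(16\pi L)^k\le(k!)^s\varepsilon^{-1/2}$. For small $\varepsilon$ we have $3K\sqrt\varepsilon\le\frac12$. Thus (3.1) is at most $\frac12(|\alpha|!)^s$, and every $h_\kappa$ belongs to $\mathcal G_s$.

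Define $N$ as before. We may again assume that $N<L^n$, so that the logarithm on the right of (3.3) is at most $C\ln L$. This time $\ln K\ge c\ln L$, and hence

$$N+L^{3/2}\ge cL^n.$$

As $n\ge2$, this proves (ii). □

**REMARK 3.1.** If $T$ is only required to be strictly increasing, and the $c_l$ may have either sign, then Theorem 3.1 remains true with $n-1$ in place of $n$ in the exponents.

Indeed, take as variables $c_l$, $T(v)$, and the values of $\exp(a_{li}y_i)$ at the $L$ grid coordinates. There are at most $CL(N+K)$ of them. The inequality $\kappa(x)>k$ is equivalent to $P(y)-T(v)>0$, and the left side is a polynomial of degree $n+1$ in these variables. Now (3.2) gives $L^n\ln K\le CL(N+K)\ln(LK)$, and we choose $L$ and $K$ as above.

## 4. Reduction to Concave Minimization, Reverse Convex Programming or D.C. Programming

Write $g_0=f$. Under the sign conditions of [13, Section 3], we can replace some variables $x_i$ by $1-x_i$ so that each $g_j$ is either increasing in all variables or decreasing in all of them.

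Accordingly, assume that there are signs $\sigma_j=\pm1$ such that all the functions $\sigma_jg_j$ belong to $\mathcal C_r$, or all belong to $\mathcal G_s$. For small $\varepsilon$, Theorem 2.1 gives one parameter $p$ and an $\varepsilon$-model $(t_p,T_p,P_j)$ of each $\sigma_jg_j$. Put $\tilde g_j=\sigma_jp^{-1}\ln P_j$, and consider

$$\begin{aligned}&\min\tilde g_0(y)\\ &\text{s.t. }\tilde g_j(y)\le b_j+\varepsilon,\quad j=1,\dots,m,\\ &\phantom{\text{s.t. }}y\in Y_p.\end{aligned}\tag{4.1}$$

**THEOREM 4.1.** *Under these assumptions, (4.1) contains at most $C(m+1)\varepsilon^{-n/r}$ exponential terms for $\mathcal C_r$, and at most $C(m+1)\ln^{sn}(1/\varepsilon)$ for $\mathcal G_s$. If (1.1) is feasible with optimal value $f^*$, then (4.1) has a global solution. Every global solution $\bar y$ gives a point $\bar x=t_p(\bar y)\in X$ with*

$$f(\bar x)\le f^*+2\varepsilon,\qquad g_j(\bar x)\le b_j+2\varepsilon,\quad j=1,\dots,m.$$

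*Proof.* Theorem 2.1 gives the size, and also $|\tilde g_j-g_j\circ t_p|\le\varepsilon$ on $Y_p$. If $x^*$ solves (1.1), then $y^*=t_p^{-1}(x^*)$ is feasible for (4.1), so a solution $\bar y$ exists by compactness. We have

$$f(\bar x)\le\tilde g_0(\bar y)+\varepsilon\le\tilde g_0(y^*)+\varepsilon\le f^*+2\varepsilon,$$

and $g_j(\bar x)\le\tilde g_j(\bar y)+\varepsilon\le b_j+2\varepsilon$. □

The problem types obtained in [13] are retained:

1. If $\sigma_0=-1$ and all other signs are $+1$, then (4.1) is a concave minimization problem.
2. If $\sigma_0=+1$ and all other signs are $-1$, it is a reverse convex programming problem.
3. In the remaining cases it is a D.C. program in which each function is convex or concave.

In addition, each $P_j$ is a posynomial in $e^{y_1},\dots,e^{y_n}$. The convex constraints of (4.1) are therefore those of a geometric program.

These results count terms. They do not bound the time needed to construct or solve (4.1), which is in general still nonconvex. Moreover, Theorem 3.1 concerns models that are accurate on the whole box. A constraint with one fixed right-hand side may need fewer terms.

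## 5. An Illustrative Example

Remark 2.2 assumed that $t_i$ and $T$ are convex. The following example separates exponential sums from polyhedral models without these assumptions. We translate the box to $[1,2]^2$.

**EXAMPLE 5.1.** Let

$$h(x)=x_1(5-x_1+x_2),\qquad x\in[1,2]^2.$$

Here $2\le\partial_1h\le5$ and $1\le\partial_2h\le2$, and the Hessian is indefinite. Take $T(u)=u$ and

$$x_1=\tfrac52\big(1-\sqrt{1-e^{y_1}}\big),\qquad x_2=e^{y_2},$$

so that $16/25\le e^{y_1}\le24/25$. In the expansion $1-\sqrt{1-w}=\sum_{k\ge1}\gamma_kw^k$, the coefficients are positive and sum to $1$. We have

$$h(t(y))=\frac{25}4e^{y_1}+\frac52\sum_{k\ge1}\gamma_ke^{ky_1+y_2}.$$

Discarding the terms with $k\ge N$ leaves $N$ terms and causes an error of at most $5(24/25)^N$. For $0<\varepsilon<1$, it follows that

$$N(h,\varepsilon)\le\lceil25\ln(5/\varepsilon)\rceil.$$

Now let the $t_i$ be arbitrary continuous strictly monotone maps onto $[1,2]$, and let $T$ be any strictly increasing function. Suppose that (2.1) holds with $P$ replaced by a maximum $Q$ of $N$ affine functions. We show that

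$$N\ge\varepsilon^{-1/3}/96.\tag{5.1}$$

The argument is a quantitative use of the Thomsen closure condition for additive representations (see [5]).

Put $d=1/(48N)$, and suppose that (5.1) fails, so that $8\varepsilon<d^3$. Divide the box into $16N^2$ squares of side $12d$. Colour each vertex $x$ by the least index of an affine function active at $t^{-1}(x)$.

In the variables $y$, the set on which a given index is the least active one is convex. So the colour changes at most $N-1$ times along each grid line. At most $4(4N+1)(N-1)<16N^2$ squares have a side whose ends differ in colour. Hence some square has four vertices of one colour. Its preimage under $t$ is a rectangle on which $Q$ is affine. On this square,

$$Q(t^{-1}(x))=A(x_1)+B(x_2)$$

for some functions $A$ and $B$.

Let $(u_0,v_0)$ be the centre of the square, and put $u_1=u_0-d$ and $u_2=u_0+d$. Define $v_1$ and $v_2$ by

$$h(u_0,v_1)-h(u_1,v_0)=3\varepsilon,\qquad h(u_2,v_0)-h(u_0,v_2)=3\varepsilon.$$

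Then $|v_i-v_0|\le5d+3\varepsilon\le6d$, so all points $(u_i,v_j)$ lie in the square. Direct substitution gives

$$h(u_1,v_2)-h(u_2,v_1)=2d^3/u_0-6\varepsilon>2\varepsilon.$$

All three differences exceed $2\varepsilon$, so (2.1) yields

$$\begin{aligned}A(u_0)+B(v_1)&>A(u_1)+B(v_0),\\ A(u_2)+B(v_0)&>A(u_0)+B(v_2),\\ A(u_1)+B(v_2)&>A(u_2)+B(v_1).\end{aligned}$$

Adding these inequalities gives $0>0$. This proves (5.1).

## 6. Conclusions

We have bounded the worst-case number of positive exponential terms needed to model a monotone function on a box of fixed dimension $n\ge2$, when the separable transformation and the convex outer transformation are chosen in the best way. For $\mathcal C_r$ the number lies between $c\,\varepsilon^{-n/r}/\ln(1/\varepsilon)$ and $C\varepsilon^{-n/r}$. For $\mathcal G_s$ it has exact order $\ln^{sn}(1/\varepsilon)$.

Convexification can therefore exploit smoothness beyond the second order. In the worst case, however, the whole family of Wu, Bai and Zhang improves on the logarithmic transformation by at most a logarithmic factor for $\mathcal C_r$, and by at most a constant factor for $\mathcal G_s$. We leave open whether the logarithm in Theorem 3.1(i) can be removed, and whether the full lower bounds hold for nonconvex $T$.
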